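# Maximum Margin Coresets with Doubly Logarithmic Dependence on the Radius

Claude

*Autonomous unpublished manuscript*

## Abstract

We study how many examples must be kept so that their maximum margin hyperplane is nearly optimal on the whole input. For radius $R$, margin $\rho$ and accuracy $\epsilon$, the known bound is $O(K)$, where $K=R^2/(\epsilon\rho^2)$. We show that if the data lie within distance $r$ of a $j$-dimensional subspace, then
$$O\!\left(\frac{r^2}{\epsilon\rho^2}+j\log (j+1)+j\log\log 4K\right)$$
unweighted examples suffice. The known bound is the case $j=0$, $r=R$. One algorithm achieves the new bound for all valid pairs $(j,r)$ at once, within the running time bound of Har-Peled, Roth and Zimak. We prove that the doubly logarithmic term is necessary, and we give a lower bound that matches except for the additive term $j\log(j+1)$. We also determine the exact worst-case size when only $R$, $\rho$ and $\epsilon$ are given.

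## 1 Introduction

A large margin classifier is cheap to store and evaluate when it depends on few examples. The exact support vector machine (SVM) may depend on all of them. A *coreset* is a subset of the data such that the SVM trained on the subset alone achieves a $1-\epsilon$ fraction of the optimal margin on all of the data.

Har-Peled, Roth and Zimak [HRZ07] construct a coreset of size $O(K)$ using $O(K)$ scans of the data and $O(K)$ calls to an SVM on $O(K)$ examples. Later work improved the constant and showed that the order $K$ is optimal in the worst case [Cla10; GJ09]. The hard instances are regular simplices, which spread equally in every direction.

Many inputs are large in only a few directions. This is true of the feature vectors of smooth kernels. It is also true of the usual reduction from the squared hinge loss to a hard margin [TKC05], which gives each example in $\mathbb R^d$ a private coordinate of a fixed size $r$. Such inputs have full rank, so Carathéodory's theorem gives nothing. Projecting away the small directions is not enough either. The SVM trained on the chosen examples still sees those directions, and a long example can magnify the resulting perturbation.

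In Section 3 we prove that only the distance $r$ to a subspace needs to enter the coreset size quadratically. The radius enters through $\log\log K$. For Matérn kernels this lowers the exponent of $K$, and for the Gaussian kernel it gives polylogarithmic size. The improvement is in the size; the running time bound is unchanged.

In Section 4 we show that the optimal size is $\Theta(r^2/(\epsilon\rho^2)+j\log\log K)$ over a wide range of parameters. In particular, the dependence on the radius cannot be removed even for $j=3$. We also give the exact answer for $j=0$. In Section 5 we apply the result to outlier noise and structured output. Full proofs are in the appendix.

## 2 Preliminaries

The input is a linearly separable set of $n$ examples $(\mathbf x,y)\in\mathbb R^d\times\{-1,1\}$. As in [HRZ07], hyperplanes pass through the origin. We identify an example with the vector $p=y\mathbf x$ and write $P$ for the set of these vectors. The margin of $w\ne0$ on $P$ is $\min_{p\in P}p\cdot w/\|w\|$, and $\rho$ is its maximum. All points have norm at most $R$, and $\epsilon\in(0,1)$. An exact SVM solver takes time $T(s)$ on at most $s$ examples. Logarithms are to base 2.

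**Definition 2.1 (Coreset [HRZ07])** A nonempty set $C\subseteq P$ is a *coreset* if the maximum margin hyperplane of $C$ has margin at least $(1-\epsilon)\rho$ on $P$.

**Definition 2.2 (Flat data)** The set $P$ is *$(j,r)$-flat* if all its points are within distance $r$ of one linear subspace of dimension at most $j$.

Every input is $(0,R)$-flat and $(d,0)$-flat. Throughout,
$$K=\frac{R^2}{\epsilon\rho^2},\qquad m=\frac{r^2}{\epsilon\rho^2}.$$

We use three standard facts. Let $w$ be the shortest vector satisfying constraints $p\cdot w\ge \tau_p$, where $p$ ranges over a subset of $P$ and $0<\tau_p\le1$.

* **(F1)** We have $w=\sum_p\alpha_pp$ with $\alpha_p\geq 0$, and $\alpha_p=0$ unless the constraint of $p$ is tight. Any feasible vector of this form is the shortest one. Hence weakening or removing non-tight constraints does not change $w$.
* **(F2)** Every feasible $w'$ satisfies $\|w'-w\|^2\le\|w'\|^2-\|w\|^2$.
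* **(F3)** We have $\|w\|\le1/\rho$ and $\|w\|^2\le\sum_p\alpha_p\le1/\rho^2$.

For (F3), let $w^*$ be the shortest vector with $p\cdot w^*\ge1$ on all of $P$. It is feasible and has norm $1/\rho$, and $\|w\|^2=\sum\alpha_p\tau_p\le\sum\alpha_p\le w\cdot w^*$.

## 3 Two-Level Coreset Algorithm

The algorithm in Figure 1 keeps a working set $A$ and a candidate coreset $C\subseteq A$. Let $w(A,C)$ be the shortest vector with
$$p\cdot w\ge1\quad(p\in C),\qquad p\cdot w\ge1-\epsilon/2\quad(p\in A\setminus C).$$
It is found by one SVM call on rescaled points.

The weaker constraints are temporary. When one of them is tight, the algorithm tries to *promote* its point to $C$. It accepts the promotion if that point is responsible for at least half of the resulting growth in $\|w\|^2$. Points leave $C$ when they become slack. Once no weak constraint is tight, all of $A\setminus C$ can be discarded.

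```
Algorithm TWO-LEVEL CORESET SVM
INPUT:  points P, accuracy ε
OUTPUT: a coreset C
begin
  A = ∅;  C = ∅;  w = REPAIR(C)
  while some q in A \ C has q·w = 1 − ε/2
    w' = REPAIR(C ∪ {q})                      (may enlarge A)
    if ‖w(A,C)‖² ≤ (‖w‖² + ‖w'‖²)/2
      C = C ∪ {q};  w = w'                    (accept)
    else
      w = REPAIR(C)                           (reject)
    C = {p in C : p·w = 1}
  return C
end

Procedure REPAIR(S)
  repeat
    v = w(A,S);  p = a minimizer of p·v over P
    if p·v ≥ 1 − ε then return v
    A = A ∪ {p}
```
*Figure 1: The coreset algorithm. It is not given $j$, $r$, $\rho$ or a subspace.*

**Theorem 3.1** *The algorithm in Figure 1 returns a coreset $C$ with $|C|\le 8K$ in time $O(ndK+K\,T(24K))$. For every pair $(j,r)$ for which $P$ is $(j,r)$-flat,*
$$|C|\le 64m+j\bigl(76+16\log\max(m,1)+40\log\log4K\bigr).\tag{1}$$
*In particular, $|C|=O(m+j\log(j+1)+j\log\log4K)$.*

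*Proof sketch:* Order the final points $q_1,\dots,q_N$ by their last promotion. Let $z_i$ be the change in $w$ at the promotion of $q_i$, and $g_i$ the change in $\|w\|^2$, both suitably scaled. Earlier points stay tight, so the matrix $(q_i\cdot z_k)$ is triangular with unit diagonal.

Consider the points with $g_i$ between $H^{-2}$ and $H^{-1}$, for large $H$. By flatness, all but $j$ singular values of their submatrix are on average polynomially small in $H$. The weak constraints and the acceptance test bound the other $j$ by a polynomial in $H$, independently of $R$. The determinant is 1, so there are only $O(j)$ such points. At most $\log\log4K$ ranges of this kind occur. See Appendix A.1. ∎

The algorithm uses only inner products, so it applies to kernels.

**Corollary 3.2** *Let the inputs lie in $[0,1]^d$ with $d$ fixed. For a Matérn kernel of fixed smoothness $\nu$, the coreset has size $O(K^{d/(d+2\nu)}\log 4K)$. For the Gaussian kernel $e^{-\|\mathbf x-\mathbf x'\|^2/2}$, it has size $O(\log^d4K)$.*

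*Proof:* Here $R=1$ and $m=Kr^2$. Every Matérn feature vector is within $O(j^{-\nu/d})$ of the span of the feature vectors of a uniform grid of $j$ points. This is the standard power function estimate [Wen05, Chapter 11]. Take $j=\Theta(K^{d/(d+2\nu)})$.

The Gaussian kernel has features $e^{-\|\mathbf x\|^2/2}\mathbf x^a/\sqrt{a!}$, indexed by multi-indices $a$. At most $N^d$ have degree below $N$, and the rest have total squared norm at most $d^N/N!$. Taking $N=O(\log4K/\log\log4K)$ makes $m\le1$. ∎

### 3.1 Related Work

REPAIR is the greedy procedure of [HRZ07]. Clarkson [Cla10] connected such procedures to the Frank–Wolfe method. Gärtner and Jaggi [GJ09] obtained size $\lceil(1+o(1))E^*/\epsilon\rceil$ as $\epsilon\to0$. Their excentricity $E^*$ is again a squared ratio of a radius to the margin. Faster maximum margin solvers [SVZ09; KOS26] aim at the hyperplane rather than at a small subset.

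Discarding slack constraints is classical [Wol76; GI83]. The use of a triangular determinant to exploit approximate low dimension comes from greedy approximation theory [DPW13; LS24]; see also [SX22]. Those results concern linear spans and error in norm. Hayakawa, Oberhauser and Lyons [HOL22] use low rank approximation to find sparse convex combinations, again with error in norm. Passing from error in norm to error in margin costs a factor of $R$. The new ingredient here is the two-level procedure, which bounds the entries of the triangular matrix without reference to $R$.

## 4 Optimal Coreset Size

Let $S$ be the largest size of a smallest coreset, taken over $(j,r)$-flat inputs of any dimension with margin $\rho$ and radius at most $R$.

**Theorem 4.1** *Suppose $\epsilon\le1/2$, $R\ge2\rho$, $1\le m\le K$ and $3\le j\le K$. Put $\Lambda=\log(2+\log K/\log j)$. Then*
$$\Omega(m+j\Lambda)\le S\le O(m+j\Lambda+j\log j).$$
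*If $j\log j\le m$ or $j\le\log K$, then $S=\Theta(m+j\log\log K)$.*

*Proof sketch:* We build chains of examples whose lengths grow doubly exponentially. Apart from one shared coordinate, each chain lies close to a plane and has a triangular coordinate matrix with nonpositive entries below the diagonal. These signs force the SVM of a subset to fail on the first example it omits from a chain. Using $\lfloor(j-1)/2\rfloor$ chains gives the term $j\Lambda$. See Appendix A.2. ∎

Without flatness, the worst case can be found exactly.

**Theorem 4.2** *Let $E=R^2/\rho^2-1$. For $j=0$, $r=R$ and every $\epsilon\in(0,1)$,*
$$S=\min\Bigl\{c\in\{1,2,\dots\}:\ \frac{c-E}{\sqrt{c^2+E}}\ge1-\epsilon\Bigr\}.$$

*Proof sketch:* Take the $c$ examples whose convex hull is closest to the origin. With any violating example they form a simplex, and their hull is its nearest facet. The regular simplex is the extreme case. See Appendix A.3. ∎

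### 4.1 Related Work

The simplex lower bound, which supplies the term $m$, is known [Cla10; GJ09]. The new part of Theorem 4.1 is the doubly logarithmic term. Theorem 4.2 is an exact counterpart, for Definition 2.1, of the asymptotic result of [GJ09]. Its proof adapts the exchange argument of Bădoiu and Clarkson for enclosing balls [BC08].

## 5 Outlier Noise and Structured Output

Let $\rho_k>0$ be the best margin attainable after deleting $k$ examples; the full input need not be separable. The enumeration method of [HRZ07] has the coreset size in its exponent, so Theorem 3.1 improves it directly.

**Corollary 5.1** *Let $P$ be $(j,r)$-flat with $j$ and $r$ known. Write $s(\rho)$ for the right side of (1) as a function of the margin. A hyperplane with margin at least $(1-\epsilon)\rho_k$ on all but $k$ examples can be found in time $O(n^c(T(c)+nd))$, where $c=\lceil s((1-\epsilon)\rho_k)\rceil$.*

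*Proof:* For $i=1,2,\dots$, train on every separable subset of size $i$. Score each hyperplane by its $(k+1)$-st smallest margin, and let $\hat\rho\le\rho_k$ be the best score so far. Stop when $\hat\rho>0$ and $i\ge s(\hat\rho)$.

By Theorem 3.1 applied to the clean data, $\hat\rho\ge(1-\epsilon)\rho_k$ once $i\ge s(\rho_k)$. Since $s$ is nonincreasing, the search cannot stop before that point, and it stops by $i=c$. ∎

For structured output, take $P$ to consist of the vectors $\Phi(\mathbf x,\mathbf y)-\Phi(\mathbf x,\mathbf y')$ with $\mathbf y'\ne\mathbf y$. Theorem 3.1 then bounds the number of retained triples $(\mathbf x,\mathbf y,\mathbf y')$. The algorithm accesses $P$ only by asking for a most violated constraint.

## 6 Conclusions

Near a subspace, the radius of the data affects the size of a maximum margin coreset only doubly logarithmically, and this effect is unavoidable. We do not know whether the term $j\log j$ is needed. We also do not know whether the number of scans can be reduced from $O(K)$ to the order of the new size bound.

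## References

[BC08] M. Bădoiu and K. L. Clarkson. Optimal core-sets for balls. *Computational Geometry*, 40(1), 2008.

[Cla10] K. L. Clarkson. Coresets, sparse greedy approximation, and the Frank–Wolfe algorithm. *ACM Transactions on Algorithms*, 6(4), 2010.

[DPW13] R. DeVore, G. Petrova, and P. Wojtaszczyk. Greedy algorithms for reduced bases in Banach spaces. *Constructive Approximation*, 37, 2013.

[GI83] D. Goldfarb and A. Idnani. A numerically stable dual method for solving strictly convex quadratic programs. *Mathematical Programming*, 27, 1983.

[GJ09] B. Gärtner and M. Jaggi. Coresets for polytope distance. In *SoCG*, pages 33–42, 2009.

[HOL22] S. Hayakawa, H. Oberhauser, and T. Lyons. Positively weighted kernel quadrature via subsampling. In *NeurIPS*, 2022.

[HRZ07] S. Har-Peled, D. Roth, and D. Zimak. Maximum margin coresets for active and noise tolerant learning. In *IJCAI*, 2007.

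[KOS26] I. Karmarkar, L. O'Carroll, and A. Sidford. Fast, parallel, query-efficient binary classification. arXiv:2607.04062, 2026.

[LS24] Y. Li and J. W. Siegel. Entropy-based convergence rates of greedy algorithms. *Mathematical Models and Methods in Applied Sciences*, 2024. arXiv:2304.13332.

[SVZ09] A. Saha, S. V. N. Vishwanathan, and X. Zhang. New approximation algorithms for minimum enclosing convex shapes. arXiv:0909.1062, 2009.

[SX22] J. W. Siegel and J. Xu. Optimal convergence rates for the orthogonal greedy algorithm. *IEEE Transactions on Information Theory*, 68(5), 2022.

[TKC05] I. W. Tsang, J. T. Kwok, and P. Cheung. Core vector machines: Fast SVM training on very large data sets. *JMLR*, 6, 2005.

[Wen05] H. Wendland. *Scattered Data Approximation*. Cambridge University Press, 2005.

[Wol76] P. Wolfe. Finding the nearest point in a polytope. *Mathematical Programming*, 11, 1976.

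## A Appendix: Full Proofs

### A.1 Full Proof of Theorem 3.1

We first isolate the linear algebra.

**Lemma A.1** *Let $\{q_1,\dots,q_N\}$ be $(j,r)$-flat. Suppose there are vectors $z_i$ and numbers $g_i$ such that*

* *(a) $q_i\cdot z_i=1$, and $q_i\cdot z_k=0$ for $i<k$;*
* *(b) $|q_i\cdot z_k|\le4/g_i$ for $i>k$;*
* *(c) $\|z_i\|^2\le4g_i/(\epsilon\rho^2)$;*
* *(d) $g_i\ge1/(4K)$ and $\sum_ig_i\le2$.*

*Then $N$ is at most the right side of (1).*

*Proof:* Take any nonempty set $I$ of $s\ge2j$ indices. Let $\bar g$ and $g_{\min}$ be the mean and minimum of $g_i$ on $I$. Let $M=(q_i\cdot z_k)_{i,k\in I}$, with singular values $\sigma_1\ge\dots\ge\sigma_s$. By (a), $\prod_i\sigma_i=1$. Every entry of $M$ has absolute value at most $4/g_{\min}$, so $\sigma_1\le4s/g_{\min}$.

Split each $q_i$ into its projection on the subspace and a remainder $q_i^\perp$ of norm at most $r$. Then $M$ is the sum of a matrix of rank at most $j$ and the matrix $M^\perp=(q_i^\perp\cdot z_k)$. By Weyl's inequality, $\sigma_{j+i}\le\sigma_i(M^\perp)$. The sum of the singular values of a product is at most the product of the Frobenius norms of its factors. With (c), this gives
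$$\sum_{i>j}\sigma_i\le\sqrt{sr^2}\sqrt{\frac{4s\bar g}{\epsilon\rho^2}}=2s\sqrt{m\bar g}.$$
Since $s-j\ge s/2$, the inequality of arithmetic and geometric means yields
$$1\le(4s/g_{\min})^j(16m\bar g)^{(s-j)/2}.$$
Hence, whenever $16m\bar g\le1$,
$$1\le(4s/g_{\min})^{4j}\,(16m\bar g)^{s}.\tag{2}$$

Put $\mu=\max(m,1)$ and $B=(16\mu)^2$. We divide the indices into classes according to $g_i$.

*Large gains.* Let $I=\{i:g_i\ge1/B\}$ and $s=|I|$. By (d), $s\le2B$ and $\bar g\le2/s$. If $s\ge\max(2j,64m,1)$, then $16m\bar g\le1/2$, and (2) gives $2^s\le(8B^2)^{4j}$. In every case,
$$s\le\max\{64m,\ 76j+16j\log\mu\}.$$

*Small gains.* For $\ell=0,1,\dots$, put $H=B^{2^\ell}$ and $I=\{i:H^{-2}\le g_i<H^{-1}\}$. Suppose $I$ is nonempty. Then $s\le2H^2$, so $4s/g_{\min}\le8H^4\le H^5$. Also $16m\bar g\le\sqrt B/H\le H^{-1/2}$. Either $s<2j$, or (2) gives $H^{s/2}\le H^{20j}$. Thus $s\le40j$.

By (d), such a class is nonempty only if $2^{8\cdot2^\ell}\le H<4K$. There are therefore at most $\log\log4K$ nonempty classes of small gains. Summing the class sizes proves the lemma. ∎

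*Proof of Theorem 3.1:* A *round* is one execution of the while loop. A *checkpoint* is a value of $w$ at which the loop condition is tested. By the definition of REPAIR and (F1), every checkpoint satisfies
$$w=w(A,C),\qquad p\cdot w=1\ \ (p\in C),\qquad p\cdot w\ge1-\epsilon\ \ (p\in P).\tag{3}$$
It follows that $(1-\epsilon)/\rho\le\|w\|\le1/\rho$. Each checkpoint is feasible for the system that defines the previous one, so their norms are nondecreasing. The total growth of $\|w\|^2$ over all rounds is at most $2\epsilon/\rho^2$.

**Running time.** In the initial call to REPAIR, write $v=(1-\epsilon/2)\hat v$, so that $\hat v=w(A,A)$. Put $\delta=1-\rho^2\|\hat v\|^2\in[0,1]$. When a point $p$ is added, $1-p\cdot\hat v>\epsilon/2$. Since $p$ is a minimizer, we also have $1-p\cdot\hat v\ge1-\rho\|\hat v\|\ge\delta/2$. By (F2), the addition decreases $\delta$ by at least $\rho^2\max(\epsilon,\delta)^2/(4R^2)$. The number of additions is thus at most
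$$\frac{4R^2}{\rho^2}\int_0^1\frac{dx}{\max(\epsilon,x)^2}\le8K.$$

After this call, a *step* is a tentative promotion or an addition to $A$. Each step imposes a constraint that the current solution misses by at least $\epsilon/2$. By (F2), it raises the squared norm by at least $\epsilon^2/(4R^2)$. An accepted round keeps all of this growth. By the acceptance test, a rejected round keeps at least half. There are therefore at most $16K$ steps, and $|A|\le24K$. Every round contains a step, so the algorithm makes $O(K)$ scans and SVM calls.

**Correctness.** At termination no constraint from $A\setminus C$ is tight. By (F1), $w=w(C,C)$. By (3) this vector is nonzero, so $C$ is nonempty and $w$ is normal to its maximum margin hyperplane. Its margin on $P$ is at least $(1-\epsilon)/\|w\|\ge(1-\epsilon)\rho$.

**Size.** List the returned points as $q_1,\dots,q_N$, in the order of their last accepted promotions. Let $w_i^-$ and $w_i^+$ be the checkpoints before and after that round for $q_i$. Define
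$$z_i=\frac2\epsilon(w_i^+-w_i^-),\qquad g_i=\frac{\rho^2}{\epsilon}\bigl(\|w_i^+\|^2-\|w_i^-\|^2\bigr).$$

We check the hypotheses of Lemma A.1. We have $q_i\cdot w_i^-=1-\epsilon/2$. The point $q_i$ belongs to $C$ at $w_i^+$ and at every later checkpoint, so it is tight at all of them. This gives (a). Fact (F2) gives (c). The bound on the total growth gives $\sum g_i\le2$. Moreover, $1\le R^2\|z_i\|^2\le4Kg_i$. This proves (d), and also $N\le8K$.

For (b), consider the round of $q_i$. Let $\bar w=w(A,C)$ be the vector used in its acceptance test. Write $w_i^+=w(A,C\cup\{q_i\})=\sum\alpha_pp$ as in (F1). The vector $\bar w$ satisfies every constraint defining $w_i^+$, except that it may miss the constraint of $q_i$ by $\epsilon/2$. Hence
$$\|\bar w\|^2\ge\|w_i^+\|^2+2w_i^+\cdot(\bar w-w_i^+)\ge\|w_i^+\|^2-\epsilon\alpha_{q_i}.$$
Acceptance means that $\|\bar w\|^2\le\|w_i^+\|^2-\epsilon g_i/(2\rho^2)$. Therefore
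$$\alpha_{q_i}\ge \frac{g_i}{2\rho^2}.$$

Now let $v$ be any earlier checkpoint. Then $w_i^+\cdot v\le\|w_i^+\|^2$, and (F3) gives
$$\sum_p\alpha_p\bigl(p\cdot v-(1-\epsilon)\bigr)\le\|w_i^+\|^2-(1-\epsilon)\sum_p\alpha_p\le\frac{\epsilon}{\rho^2}.$$
By (3), every term on the left is nonnegative. Keeping only the term of $q_i$, we get
$$0\le q_i\cdot v-(1-\epsilon)\le\frac{2\epsilon}{g_i}.$$
Applying this to $v=w_k^-$ and $v=w_k^+$ for $k<i$ proves (b).

Lemma A.1 now gives (1). The simplified form follows from $j\log\max(m,1)\le j\log j+m$ for $j\ge1$. ∎

### A.2 Full Proof of Theorem 4.1

We use two constructions. The first is the familiar simplex.

**Lemma A.2** *Let $c\geq1$ be an integer and $s>0$. Let $f_0,\dots,f_c$ be unit vectors with pairwise inner products $-1/c$, all orthogonal to a unit vector $e$. The set $\{\rho e+sf_i\}$ has margin $\rho$. With $E=s^2/\rho^2$, the maximum margin hyperplane of any nonempty proper subset has margin at most*
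$$\rho\max\Bigl\{0,\frac{c-E}{\sqrt{c^2+E}}\Bigr\}$$
*on the whole set. In particular, if $c<E/\epsilon$, the only coreset is the whole set.*

*Proof:* By symmetry, the maximum margin normal of a subset is its centroid. The centroid of the whole set is $\rho e$. The centroid of $k\le c$ points has squared norm
$$\rho^2+s^2\,\frac{c+1-k}{kc}\ge\rho^2+\frac{s^2}{c^2}.$$
Its inner product with an omitted point is $\rho^2-s^2/c$. ∎

**Lemma A.3** *Let $\epsilon\le1/2$, and let $J,L\ge1$ be integers. There is a set with margin $\rho_0\in[0.99,1]$ and radius at most $1+2\sqrt\epsilon\,(8J)^{4^L}$ that is $(2J+1,\rho_0\sqrt\epsilon)$-flat and has no coreset with fewer than $JL$ points.*

*Proof:* Put $\beta=1/(8J)$ and $b_k=\beta^{4^{k-1}}$. Define $a_1,\dots,a_L,u\in\mathbb R^L$ and numbers $\pi_i$ by
$$a_i(k)=\begin{cases}(k-i+1)\,b_k/b_i^3&k\le i,\\0&k>i,\end{cases}\qquad u(k)=2b_k^2,\qquad\pi_i=1-\epsilon\,a_i\cdot u.$$
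Then $a_i(k)\le0$ for $k<i$, and $a_i(i)u(i)=2$. Using $\epsilon\le1/2$ and $\sum_kb_k^3\le2\beta^3$, we obtain
$$0\le\pi_i\le1+2(i-1)\beta^3/b_i^3\le3^i\beta^3/b_i^3.$$

We work in $\mathbb R\oplus(\mathbb R^L)^J$ and let $e$ be the unit vector of the first summand. The set $P$ consists of $e$ and the $JL$ points
$$p_{h,i}=\pi_ie+\sqrt\epsilon\,a_i,\qquad\text{with $a_i$ placed in block $h$.}$$
For any vector $w=te+\sqrt\epsilon\,(v_1,\dots,v_J)$,
$$p_{h,i}\cdot w-1=\pi_i(t-1)+\epsilon\sum_{k\le i}a_i(k)\bigl(v_h(k)-u(k)\bigr).\tag{4}$$

**A bound on coefficients.** We claim that, with the vector inequality read coordinatewise,
$$\alpha_i\ge0\ \text{ and }\ \sum_i\alpha_ia_i\le u\quad\Longrightarrow\quad\sum_i\alpha_i\pi_i<1/J.\tag{5}$$
Let $\zeta(k)=3^k/b_k$. Since $\sum_{l\ge2}(l-1)3^{-l}=1/4$, we have $a_i\cdot\zeta\ge\frac34\,3^i/b_i^3$. Also $u\cdot\zeta=2\sum_k3^kb_k\le7\beta$. Therefore
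$$\sum_i\alpha_i\pi_i\le\tfrac43\beta^3\sum_i\alpha_i\,a_i\cdot\zeta\le\tfrac{28}3\beta^4<1/J.$$

**The optimum.** Let $w^*=e+\sqrt\epsilon\,(u,\dots,u)$. By (4), $p\cdot w^*=1$ for every $p\in P$. Solve $u=\sum\alpha_ia_i$ from the last coordinate backwards. The sign pattern gives $\alpha_i>0$ for all $i$. Using these coefficients in every block leaves the coefficient $1-J\sum\alpha_i\pi_i$ for $e$, which is positive by (5). So $w^*$ is optimal by (F1). As $\|u\|^2\le5\beta^4$, the margin $\rho_0=1/\|w^*\|$ lies in $[0.99,1]$.

**Flatness and radius.** Extend the formula $(k-i+1)b_k/b_i^3$ to all $k\le L$. The resulting vector lies in the span of $(b_k)_k$ and $(kb_k)_k$. Its distance from $a_i$ is at most
$$b_i^{-3}\sum_{k>i}(k-i+1)b_k\le3b_i\le3/8.$$
These two vectors in each block, together with $e$, span the required subspace. Also $\|a_i\|\le2i\beta b_i^{-3}\le b_L^{-4}=(8J)^{4^L}$. Since $\|u\|\le1$, we get $\|p_{h,i}\|\le1+2\sqrt\epsilon\,\|a_i\|$, which is the radius bound.

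**Every $p_{h,i}$ is needed.** Let $C\subseteq P$ be nonempty, and write
$$w=w(C,C)=\sum_p\alpha_pp=te+\sqrt\epsilon\,(v_1,\dots,v_J)$$
as in (F1), with $\alpha_p=0$ outside $C$. Write $\alpha_{h,k}$ for the coefficient of $p_{h,k}$. Only $p_{h,k}$ has a positive entry in coordinate $k$ of block $h$. Hence
$$\alpha_{h,k}=0\quad\Longrightarrow\quad v_h(k)\le0.\tag{6}$$

We first show that $t\le1$. Suppose $t>1$. Then $e$ is not tight, so its coefficient is zero. We prove $v_h(k)\le u(k)$ by induction on $k$. If $\alpha_{h,k}=0$, this follows from (6). Otherwise $p_{h,k}$ is tight, so its expression (4) is zero. All terms of that expression except the diagonal one are nonnegative, so the diagonal term is nonpositive, as required. Now (5) gives $t=\sum_{h,i}\alpha_{h,i}\pi_i<1$, a contradiction.

Next suppose that $C$ omits a point of block $h$, and let $p_{h,\ell}$ be the first omitted one. For $i<\ell$, the expression (4) is nonnegative. Since $t\le1$, induction gives $v_h(i)\ge u(i)$ for all $i<\ell$. By (4) and (6),
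$$p_{h,\ell}\cdot w\le1-\epsilon\,a_\ell(\ell)u(\ell)=1-2\epsilon.\tag{7}$$

Finally, $\rho_0^2w^*$ lies in the convex hull of $P$, and $w^*\cdot w=\sum\alpha_p=\|w\|^2$. If $C$ were a coreset, we would have
$$(1-\epsilon)\rho_0\|w\|\le\min_{p\in P}p\cdot w\le\rho_0^2\|w\|^2.$$
This forces $\rho_0\|w\|\ge1-\epsilon$. Then $\min_pp\cdot w\ge(1-\epsilon)^2>1-2\epsilon$, contradicting (7). ∎

*Proof of Theorem 4.1:* The upper bound follows from Theorem 3.1 and $\log\log4K\le\Lambda+\log\log j$.

For the lower bound, note that $S\geq1$. For $s\le R/2$, the set in Lemma A.2 has radius at most $R$, and it is both $(1,s)$-flat and $(c+1,0)$-flat. Taking $s=r/2$ gives $S\ge m/4$. Taking $s=R/2$ gives $S\ge\min(j,K/4)\ge j/4$.

Now put
$$J=\Bigl\lfloor\frac{j-1}2\Bigr\rfloor,\qquad L=\Bigl\lfloor\log_4\frac{\log K}{7\log j}\Bigr\rfloor.$$
If $L<1$, then $\Lambda=O(1)$ and the bounds above suffice. Otherwise
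$$25(8J)^{2\cdot4^L}\le j^{7\cdot4^L}\le K.$$
Scale the set of Lemma A.3 to have margin $\rho$. Its radius is then at most $(\rho+0.4R)/0.99\le R$. It is $(j,r)$-flat because $m\ge1$. Hence $S\ge JL=\Omega(j\Lambda)$.

If $j\log j\le m$, the terms $j\log j$ and $j\log\log j$ are absorbed by $m$. If $j\le\log K$, then $\log j\le\log\log K$ and $\Lambda=\Theta(\log\log K)$. In both cases $S=\Theta(m+j\log\log K)$. ∎

### A.3 Full Proof of Theorem 4.2

*Proof:* Let $c$ be the stated minimum, and note that $c>E$. The lower bound is trivial if $c=1$. Otherwise it follows from Lemma A.2 with $c-1$ in place of $c$ and $s^2=R^2-\rho^2$.

For the upper bound, let $x_Q$ denote the point of the convex hull of $Q\subseteq P$ nearest the origin. It is the maximum margin normal of $Q$, and $\|x_Q\|\ge\rho$. Choose $C$ with $1\le|C|\le c$ to minimize $\|x_C\|$. Fix $p\in P$ and put $Q=C\cup\{p\}$. If $x_Q=x_C$, then $p\cdot x_C/\|x_C\|\ge\|x_C\|\ge\rho$.

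Otherwise $\|x_Q\|<\|x_C\|$, so $x_Q$ lies in the hull of no $c$ points of $P$. By Carathéodory's theorem, $Q$ is the vertex set of a $c$-dimensional simplex with $x_Q$ in its relative interior. In particular, $q-x_Q$ is orthogonal to $x_Q$ for every $q\in Q$. Put $\sigma=\|x_Q\|$ and $s^2=R^2-\sigma^2$, so that $\|q-x_Q\|\le s$ on $Q$.

Some vertex $q$ has barycentric coordinate $\lambda\le1/(c+1)$ in $x_Q$. The point $x_Q-\frac{\lambda}{1-\lambda}(q-x_Q)$ lies on the opposite facet, within distance $s/c$ of $x_Q$. That facet has $c$ vertices, so the choice of $C$ and Pythagoras' theorem give $\|x_C-x_Q\|\le s/c$. Consequently,
$$p\cdot x_C\ge\sigma^2-s^2/c,\qquad\|x_C\|^2\le\sigma^2+s^2/c^2.$$
With $E'=s^2/\sigma^2\le E<c$, we conclude that
$$\frac{p\cdot x_C}{\|x_C\|}\ge\sigma\frac{c-E'}{\sqrt{c^2+E'}}\ge\rho\frac{c-E}{\sqrt{c^2+E}}\ge(1-\epsilon)\rho.$$
Since $p$ was arbitrary, $C$ is a coreset. ∎
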